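\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\begin{frontmatter}

\title{Critical connectivity and critical cue of the diluted three-state layered neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A layered Hebbian network with $N$ three-state neurons per layer, $K=o(N)$ inputs per neuron and $p\simeq\alpha K$ patterns is solved rigorously at depths that diverge with $N$. It is shown that there is a sharp transition at an explicit connectivity $K_c\propto\sqrt{N\ln N}$. Below $K_c$ a single pattern emerges from a random input after order $p/\ln p$ layers. Above $K_c$ a spin-glass state survives for $\exp[(\Gamma+o(1))p^2/N]$ layers, with explicit $\Gamma$. The critical input overlap for recall is obtained with its exact constant, and changes from order $\sqrt{\ln p/N}$ to order $p/N$. The results require positive temperature, pattern activity above $1/3$, $p$ at least a power of $N$, and a stability condition on a planar map. That condition is proved for low thresholds, including binary neurons, at all loads where the state of zero overlap is unstable.
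\end{abstract}
\end{frontmatter}

\section{Introduction}

Two classes of associative memories have a dynamics that can be solved in closed form at extensive load. One is the extremely diluted network of Derrida, Gardner and Zippelius \cite{DGZ87}, extended to three-state neurons in \cite{Ye89}. The other is the layered feed-forward network \cite{MD88,DKM89,BSV94}. Dilution of the layered network interpolates between them. This was worked out for binary neurons by Domany, Kinzel and Meir \cite{DKM89} and for three-state neurons by Theumann and Erichsen \cite{TE04}, who stressed that finite and extreme dilution behave differently.

The difference is greatest for a weak input. In the extremely diluted binary network below capacity, every positive overlap with a pattern is amplified and there is no spin-glass state. At finite dilution a spin-glass state absorbs all weak cues. The recursion relations cannot tell where one behavior ends and the other begins, because they take $N\to\infty$ at fixed depth, and all connectivities $1\ll K\ll N$ then give the same equations (see \cite{Co01} for recurrent networks). For the same reason they do not give the weakest cue that such a network recognizes, or the lifetime of its spin-glass state.

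The closest earlier work at long times concerns independent component analysis, in which a fresh batch of data plays the role of a layer. Rattray \cite{Ra02} found, in a diffusion approximation, that on-line learning of one source is trapped behind a barrier near zero overlap. Diffusion limits and convergence from a random start were studied in \cite{LWL16,LJ21}. Sample thresholds for one hidden direction, up to logarithmic factors, are given in \cite{BGJ21,Ar24,RBG25}. The balance between a cubic drift and a linear damping, which points to the scale $p\approx\sqrt N$, comes from that literature. To our knowledge it contains no sharp threshold or escape exponent for $p$ competing directions, and it has no counterpart of synaptic dilution.

Here we answer these questions for the model of \cite{TE04}. We assume positive temperature $T$, pattern activity $a>1/3$, $N^{\epsilon_0}\le p=o(N)$, and a stability condition (H), which we prove for thresholds $\theta\le T\ln2$ and loads below a critical one. The two behaviors are separated by
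\begin{equation}
K_c=\frac1\alpha\sqrt{\frac{N\ln N}{2\Gamma}}\,,
\label{Kc}
\end{equation}
with an explicit constant $\Gamma$. If $\lim K/K_c<1$, a random input condenses on one pattern after order $p/\ln p$ layers. If $\lim K/K_c>1$, this takes $\exp[(\Gamma+o(1))p^2/N]$ layers. In both cases the state that emerges is a single pattern and not a mixture, and we find the critical cue with its constant. For the binary network we also show that the emerging pattern is fully retrieved and held for exponentially many layers. The main step is to represent the $p$ overlaps by independent diffusions, accurately enough to resolve the largest from the second largest.

The model is defined in Section 2. Section 3 gives recursion relations with error bounds for all the overlaps. The main theorem is stated and proved in Section 4, and Section 5 discusses its consequences and limits.

\section{The Model}

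Each layer $t=0,1,\dots$ has $N$ neurons $\sigma_i^t\in\{-1,0,1\}$ and its own $p$ patterns. The components $\xi_i^{\mu,t}$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. We collect them in the vectors $\eta_i^t=(\xi_i^{\mu,t}/\sqrt a)_{\mu\le p}$. The couplings and local fields are
\begin{equation}
J_{ij}^t=\frac{c_{ij}^t}{K}\,\eta_i^{t+1}\cdot\eta_j^t\,,\qquad
h_i^{t+1}=\sum_jJ_{ij}^t\sigma_j^t\,,
\end{equation}
where the $c_{ij}^t\in\{0,1\}$ are independent with mean $c=K/N$. A neuron in a field $h$ takes the state $\sigma$ with probability
\begin{equation}
P_\sigma(h)\propto\exp[\beta(\sigma h-\theta\sigma^2)]\,,\qquad T=1/\beta>0\,,
\end{equation}
independently of the others. We write $F=P_1-P_{-1}$ and $G=P_1+P_{-1}$. All their derivatives are bounded, $F'>0$ and $G\ge G(0)>0$. We allow $\theta=-\infty$, which together with $a=1$ gives the {\it binary network} of \cite{DKM89}.

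The overlaps and the activity are
\begin{equation}
m^{\mu,t}=\frac1{aN}\sum_i\xi_i^{\mu,t}\sigma_i^t\,,\qquad q_t=\frac1N\sum_i(\sigma_i^t)^2\,.
\end{equation}
We use the vector $u^t=(\sqrt a\,m^{\mu,t})_{\mu\le p}$ and its squared Euclidean length $R_t=|u^t|^2$.

The input is a cue for the first pattern. Independently for each $i$, $\sigma_i^0$ equals $\xi_i^{1,0}$ with probability $m_0$ and is an independent copy of it otherwise. Thus $m_0$ is the mean initial overlap, and $m_0=0$ is a random input.

We keep $a$, $T$, $\theta$ fixed and let $N\to\infty$ with
\begin{equation}
N^{\epsilon_0}\le p=o(N)\,,\qquad K\le N\,,\qquad p/K\to\alpha\in[0,\infty)\,,
\label{scale}
\end{equation}
for some $\epsilon_0>0$. The case $\alpha=0$ includes the undiluted network at low load. Below, $C$ denotes constants independent of $N$, $t$ and $\mu$, so that $p\le CK$. An event holds w.h.p.\ if its probability tends to one.

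\section{Recursion Relations}

Let $E_t$ be the expectation given the layers up to $t$, with $E_{-1}=E$, and put $y_j=\sigma_j^t\eta_j^t$. Under $E_t$ the pairs $(\eta_i^{t+1},\sigma_i^{t+1})$, which we call rows, are independent and identically distributed. The field of a row is
\begin{equation}
h=\eta\cdot U\,,\qquad U=\frac1K\sum_jc_jy_j\,,
\end{equation}
with a fresh $\eta$ and fresh connections $c_j$. The symbols $[\,\cdot\,]$, $\Var$ and $\Cov$ refer to the average over the $c_j$, and $E_\eta$ to the average over $\eta$. We write
\[
\bar u^{t+1}=E_tu^{t+1}\,,\qquad n^{t+1}=u^{t+1}-\bar u^{t+1}\,,\qquad \bar q_{t+1}=E_tq_{t+1}\,.
\]
Since $|\sigma\eta\cdot z|\le|\eta\cdot z|$, the variable $z\cdot n^{t+1}$ is conditionally sub-Gaussian with variance parameter $C|z|^2/N$, for any vector $z$ known at time $t$.

For $\ln N\le L\le p$, an estimate holds {\it at level $L$} if, for each $l$, it holds for all $\mu$ and all $t<l$ outside an event of probability $Cle^{-L}$. For instance $n_\mu^t$ and $q_t-\bar q_t$ are $O(\sqrt{L/N})$ at level $L$.

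A layer is {\it regular} if its matrix $(\eta_{j\mu})$ has operator norm at most $C\sqrt N$ and $N^{-1}\sum_j||\eta_j|^2-p|\le C\sqrt p$. By the usual net argument and Hoeffding's inequality, this fails with probability at most $e^{-N}$. We assume regularity unless stated otherwise. Then $|u^t|\le C$, and the $r$-th absolute central moment of $U_\mu$ is $O(K^{-r/2})$. Expansion in the variables $c_j-c$ gives
\[
[\,|U|^2]=v_t+O(p^{-1/2})\,,\qquad\Var|U|^2\le C/K\,,
\]
where $v_t=R_t+\alpha_Nq_t$ and $\alpha_N=p/K-p/N\to\alpha$. Replacing the components of $\eta$ one at a time by Gaussians costs $O(\sum_\mu U_\mu^4)$. For $f$ with bounded derivatives we therefore have
\begin{equation}
[E_\eta f(\eta\cdot U)]=\int Dz\,f(z\sqrt{v_t})+O(\|u^t\|_\infty^2+p^{-1/2})\,,
\label{clt}
\end{equation}
where $Dz$ is the standard Gaussian measure.

Call a function $\Theta$ on $\mathbb R^p$ {\it smooth} if its gradient and Hessian have norm at most $C$. Changing $c_j$ then changes $\Theta(U)$ by $\pm y_j\cdot\nabla\Theta(U)/K+O(1/K)$. If $Y$ is the matrix of the $y_j$, the Efron--Stein inequality gives, on any layer,
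\begin{equation}
\Var\Theta(U)\le C(1+\|Y\|^2/N)/K\,.
\label{ES}
\end{equation}
The same argument gives the bound $C/K$ for the variance over rows and connections together. The functions $X(U)=E_\eta F'(\eta\cdot U)$ and $\Xi(U)=E_\eta F'''(\eta\cdot U)$ are smooth, and we set
\[
\chi_t=[X]\,,\qquad b_t=\tfrac16(a^{-1}-3)[\Xi]\,.
\]

The first lemma gives two expansions of the drift. The error in the first is small even while the overlaps are of order $N^{-1/2}$. The second shows that all corrections of relative order $1/p$ are the same for every pattern.

\begin{lem}
At level $L$, with $u=u^t$,
\begin{equation}
\bar u_\mu^{t+1}=\chi_tu_\mu+O\big(|u_\mu|^3+p^{-1/2}(|u_\mu|+\sqrt{L/N})\big)\,.
\label{crude}
\end{equation}
For $t\ge1$ there is a number $\tilde\chi_t=\chi_t+O(1/p)$, known at time $t$ and independent of $\mu$, such that at level $L$
\begin{equation}
\bar u_\mu^{t+1}=\tilde\chi_tu_\mu+b_tu_\mu^3+O\big(|u_\mu|^5+p^{-1}(u_\mu^2+p^{-1}+L/\sqrt N)\big)\,.
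\label{fine}
\end{equation}
\end{lem}

\begin{pf}
Let $\eta^{(\mu)}$ be $\eta$ with its $\mu$-th component replaced by a uniform variable on $[-a^{-1/2},a^{-1/2}]$. Direct integration gives the zero-bias identity \cite{GR97}
\begin{equation}
E_\eta\,\eta_\mu f(\eta)=E_\eta\,\partial_\mu f(\eta^{(\mu)})\,.
\label{zb}
\end{equation}
With $\Psi_\mu(U)=E_\eta F'(\eta^{(\mu)}\cdot U)$ it follows that
\begin{equation}
\bar u_\mu^{t+1}=u_\mu[\Psi_\mu]+e_\mu\,,\qquad e_\mu=\Cov(U_\mu,\Psi_\mu(U))\,.
\label{dec}
\end{equation}
The function $\Psi_\mu$ is even in $U_\mu$, and its derivatives of each order are bounded as multilinear forms. We have $1/C\le[\Psi_\mu],\chi_t\le C$, and $|e_\mu|\le C/p$ by (\ref{ES}). Taylor expansion gives $\Psi_\mu=X+\frac16(a^{-1}-3)\Xi U_\mu^2+O(U_\mu^4)$. Using (\ref{ES}) again,
\begin{equation}
[\Psi_\mu]=\chi_t+b_t(u_\mu^2+\Var U_\mu)+O(u_\mu^4+|u_\mu|/p+p^{-3/2})\,.
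\label{gain}
\end{equation}
It remains to study $e_\mu$ as a function of the independent rows of layer $t$.

{\it Fluctuations of $e_\mu$.} For any function $\Theta$ let $e(\Theta)=\Cov(U_\mu,\Theta(U))$. Single out one row $y=y_j$, write $U=V+c_jy/K$, and put $\Delta=\Theta(V+y/K)-\Theta(V)$. Then
\begin{align}
e(\Theta)&=\Cov(V_\mu,\Theta(V))+c\Cov(V_\mu,\Delta)+\frac{1-c}N\,y_\mu[\Delta]\,,\label{cav}\\
E_{t-1}e(\Theta)&=(1-c)\,E_{t-1}\,y_\mu[\Delta]\,.\label{mean}
\end{align}
The first term of (\ref{cav}) does not depend on $y$. For $\Theta=\Psi_\mu$, $K\Delta$ equals $y\cdot\nabla\Psi_\mu(V)$ plus a bounded smooth function of $V$, because $|y|^2\le CK$. The vector $\Cov(V_\mu,\nabla\Psi_\mu(V))$ is independent of $y$, and by (\ref{ES}) its length is at most $C(1+\|Y\|/\sqrt N)/K$, with row $j$ omitted from $Y$. Here we do not assume that layer $t$ is regular, and use instead that $\|Y\|/\sqrt N$ is bounded in $L^r$ for $r\le N$. The last two terms of (\ref{cav}) thus have $L^r$ norm at most $C\sqrt r/(NK)$.

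Martingale differences satisfy $\|\sum d_j\|_r^2\le(r-1)\sum\|d_j\|_r^2$ for $r\ge2$ \cite{Ri09}. Revealing the rows in turn and taking $r=2L$, we obtain
\begin{equation}
e_\mu=E_{t-1}e_\mu+O\big(L/(p\sqrt N)\big)\quad\mbox{at level }L\,.
\label{fluc}
\end{equation}

{\it Proof of (\ref{crude}).} Let $A_t$ be the total variation distance between the conditional law of a row of layer $t$ and its image under $\eta_\mu\to-\eta_\mu$. Then $A_0\le m_0$ for $\mu=1$, and $A_0=0$ otherwise. The change of $P_\sigma(\eta\cdot U)$ under this reflection has the form $U_\mu\Theta(U)$, where we regard $\Theta(U)$ as an element of the $L^2$ space of functions of $(\sigma,\eta)$. Hence
\[
A_{t+1}\le C\|[U_\mu\Theta]\|\le C|u_\mu|+C\|e(\Theta)\|\,.
\]
Both this $\Theta$ and $\Psi_\mu$ are bounded and even in $U_\mu$, and they and their $\mu$-th partial derivatives are Lipschitz. For both, $\Delta$ and $\partial\Delta/\partial V_\mu$ are $O(\sqrt p/K)$.

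Couple each row to one with the symmetrized law, so that the two differ with probability at most $A_t$, and only in the sign of $\eta_\mu$. For symmetrized rows (\ref{mean}) vanishes, and the coupling moves $V_\mu$ by at most $CA_t$ in mean. So $\|E_{t-1}e\|\le CA_t/\sqrt p$ for both functions. By (\ref{cav}), one row changes $e(\Theta)$ by $O(1/N)$. Azuma's inequality in Hilbert space \cite{Pi94} and (\ref{fluc}) now give, at level $L$,
\[
A_{t+1}\le C\big(|u_\mu^t|+A_t/\sqrt p+\sqrt{L/N}\big)\,,\qquad
|e_\mu|\le C\big(A_t+\sqrt{L/N}\big)/\sqrt p\,.
\]
Suppose that $A_t\le C_0(|u_\mu^t|+\sqrt{L/N})$, as is true for $t=0$. For large $N$, (\ref{dec}) and $[\Psi_\mu]\ge1/C$ then give $|u_\mu^t|\le C(|u_\mu^{t+1}|+\sqrt{L/N})$, with $C$ independent of $C_0$. The supposition therefore passes to $t+1$ if $C_0$ is large. Together with (\ref{gain}) this proves (\ref{crude}).

{\it Proof of (\ref{fine}).} Let $U^-$ be the vector $U$ of layer $t-1$, and put $\omega=|u_\mu^{t-1}|+p^{-1/2}$. Both $U_\mu^-$ and $V_\mu$ have $L^2$ norm $O(\omega)$ given layer $t-1$. Define
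\[
\phi_\sigma(\eta)=E_V\{\Psi_\mu(V+\sigma\eta/K)-\Psi_\mu(V)\}\,,
\]
where $E_V$ averages over rows and connections. Define $\phi_\sigma^0$ in the same way with $X$ in place of $\Psi_\mu$. Both are $O(1/K)$ in $L^2(\eta)$. By (\ref{zb}), the expectation in (\ref{mean}) is the sum over $\sigma=\pm1$ of
\begin{equation}
\sigma E\,U_\mu^-P_\sigma'(\eta^{(\mu)}\!\cdot U^-)\,\phi_\sigma(\eta^{(\mu)})
+\frac1KE\,P_\sigma(\eta^{(\mu)}\!\cdot U^-)\,\partial_\mu\Psi_\mu(V+\sigma\eta^{(\mu)}/K)\,.
\label{two}
\end{equation}

Setting $V_\mu=0$ and then $\eta_\mu=0$ changes $\phi_\sigma$ and $\phi_\sigma^0$ by $O(\omega/K)$ in $L^2$, and makes them equal. Up to $O(\omega^2/K)$, the first term of (\ref{two}) is therefore $K^{-1}[U_\mu^-\Theta(U^-)]$, where
\[
\Theta(U)=\sigma KE_\eta P_\sigma'(\eta\cdot U)\,\phi_\sigma^0(\eta)
\]
is bounded, smooth and independent of $\mu$. By (\ref{ES}) this term is $u_\mu^{t-1}[\Theta(U^-)]/K+O(\omega^2/K)$.

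In the second term we use $\partial_\mu\Psi_\mu(V)=V_\mu\Xi(V)/(3a)+O(V_\mu^2)$. The shift by $\sigma\eta^{(\mu)}/K$ changes $V_\mu$ by $O(1/K)$ and $\Xi$ by $O(p^{-1/2})$. By the remark after (\ref{ES}), $E_VV_\mu\Xi=\bar u_\mu^tE_V\Xi+O(1/p)$. Replacing $\eta^{(\mu)}$ by $\eta$ in $P_\sigma$ costs another $O(\omega^2/K)$. Altogether
\[
E_{t-1}e_\mu=(k'u_\mu^{t-1}+k''\bar u_\mu^t)/p+O(\omega^2/p)\,,
\]
with bounded $k'$, $k''$ that do not depend on $\mu$.

Finally, at level $L$,
\[
\Var U_\mu=\frac{1-c}{KN}\sum_jy_{j\mu}^2=\frac{1-c}K\big(\bar q_t+O(\omega+\sqrt{L/N})\big)
\]
and $\bar u_\mu^t=u_\mu+O(\sqrt{L/N})$. Equations (\ref{dec}) and (\ref{gain}) at the previous step give $u_\mu^{t-1}=u_\mu/\chi_{t-1}+O(u_\mu^2+1/p+\sqrt{L/N})$. Insert these relations and (\ref{fluc}) in (\ref{dec}), and collect the terms linear in $u_\mu$. The result is (\ref{fine}). \qed
\end{pf}

The second lemma shows that the patterns receive almost independent Gaussian noises.

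\begin{lem}
On an enlarged probability space there are standard Gaussian vectors $g^t\in\mathbb R^p$, each independent of everything before layer $t$, such that at level $L$
\begin{equation}
n_\mu^t=\sqrt{\bar q_t/N}\,g_\mu^t+\varepsilon_\mu^t+O(L/N)\,,\qquad
|n^t|^2=\frac pN\big(\bar q_t+O(\sqrt{L/p})\big)\,.
\label{noise}
\end{equation}
Given the past, $N\varepsilon_\mu^t$ is a sum of $N$ independent, bounded, centered variables of variance at most $C(|u_\mu^{t-1}|+p^{-1/2})$. For $t=0$ this bound is replaced by $Cm_0\mathbf 1_{\mu=1}$.
\end{lem}

\begin{pf}
We use a sequential coupling of the kind introduced by Marton \cite{Ma86}. In each row reveal $\sigma$ first, and then $\eta_1,\eta_2,\dots$ in turn. Changing $\eta_\mu$ changes the probability of $\sigma$ given $\eta$ by at most $C[\,|U_\mu^-|\,]\le C\omega$, or by $m_0\mathbf 1_{\mu=1}$ when $t=0$. By Bayes' formula, this also bounds, up to a constant, the mean total variation distance between the conditional law of $\eta_\mu$ and its prior law.

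Couple $\eta_\mu$ maximally to a variable $\tilde\eta_\mu$ whose conditional law is the prior. The $\tilde\eta_\mu$ are then independent of each other and of $\sigma$. Put
\[
\Sigma_\mu=\sum_j\sigma_j\tilde\eta_{j\mu}\,,\qquad\varepsilon_\mu^t=n_\mu^t-\Sigma_\mu/N\,.
\]
This $\varepsilon_\mu^t$ has the stated form.

Given the $\sigma_j$, the $\Sigma_\mu$ are independent sums of $l=Nq_t$ bounded, centered, identically distributed variables of unit variance. Such a sum can be coupled to a standard Gaussian $g$ so that $|\Sigma-\sqrt l\,g|\le C(1+\Sigma^2/l)$ whenever $|\Sigma|\le l/C$ \cite{KMT75,MZ12}. We do this independently for each $\mu$. At level $L$ we have $\Sigma_\mu=O(\sqrt{NL})$ and $q_t=\bar q_t+O(\sqrt{L/N})$, which gives the first formula.

For the second, put $x_j=y_j-\bar u^t$ and $Z_j=x_1+\dots+x_j$, so that
\[
|Z_l|^2=\sum_{j\le l}|x_j|^2+2\sum_{j\le l}Z_{j-1}\cdot x_j\,.
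\]
Each $|x_j|^2$ is at most $Cp$ and has mean $p\bar q_t+O(\sqrt p)$. Stop the second sum when $|Z_j|^2$ exceeds $C'Np$. It is then a sub-Gaussian martingale, whose maximum is $O(N\sqrt{C'pL})$ at level $L$. For large $C'$ the stopping therefore does not occur. Hoeffding's inequality for the first sum completes the proof. \qed
\end{pf}

By (\ref{clt}) and the two lemmas, as long as all overlaps are small, $(R_t,q_t)$ approximately follows the map
\begin{equation}
\mathcal M(R,q)=\big(\chi(v)^2R,\;Q(v)\big)\,,\qquad v=R+\alpha q\,,
\label{map}
\end{equation}
where $\chi(v)=\int Dz\,F'(z\sqrt v)$ and $Q(v)=\int Dz\,G(z\sqrt v)$. This is the zero-overlap recursion of \cite{TE04}, with $R$ in the role of the variance $\Delta_0^2$. Its source term, which is $qp/N$ by (\ref{noise}), vanishes in the limit (\ref{scale}). We need the paramagnetic state to be unstable and to lead to a spin-glass state.

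\medskip\noindent{\bf Condition (H).} {\it The orbit $(0,q^{(t)})$ of $(0,a)$ converges to a point $(0,q_\infty)$ with $\alpha Q'(\alpha q_\infty)<1<\chi(\alpha q_\infty)$. All orbits that start near this point with $R>0$ converge to one linearly stable fixed point $(R_*,q_*)$, with $R_*>0$.}
\medskip

Put $v_*=R_*+\alpha q_*$, so that $\chi(v_*)=1$. The Jacobian at the fixed point has determinant $\alpha Q'(v_*)$ and trace $1+\alpha Q'(v_*)+2R_*\chi'(v_*)$. Linear stability therefore forces $\chi'(v_*)<0$.

\begin{lem}
Let $\theta\le T\ln2$ and $F'(0)>1$. Then $\chi(v)=1$ has a unique root $v_*$, and (H) holds for all $\alpha<\alpha_c=v_*/Q(v_*)$.
\end{lem}

\begin{pf}
Put $\kappa=e^{\beta\theta}\le2$ and $Z(h)=\kappa+2\cosh\beta h$. The zeros $\pm ih_j$ of $Z$ are imaginary, so $Z=Z(0)\prod_j(1+h^2/h_j^2)$. Hence $1/Z$ is a positive mixture of the functions $e^{-rh^2}$, $r>0$. The same is true of
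\[
F'=\beta\big(\kappa/Z+(4-\kappa^2)/Z^2\big)\qquad\mbox{and}\qquad1-G=\kappa/Z\,.
\]
Thus $\chi$ and $1-Q$ are mixtures of the functions $(1+2rv)^{-1/2}$. It follows that $\chi$ decreases strictly to zero, $v\chi^2$ increases, and $Q$ is concave and nondecreasing with $Q(0)\ge1/2$.

The map $q\mapsto Q(\alpha q)$ therefore has a unique, globally attracting fixed point $q_\infty$, with slope less than one. Since $Q(v)/v$ decreases, $\chi(\alpha q_\infty)>1$ is equivalent to $\alpha<\alpha_c$. With $q_*=Q(v_*)$, concavity and $Q(0)\ge q_*/2$ give
\begin{equation}
|Q(v)-q_*|\le|v-v_*|/(2\alpha_c)\,.
\label{lip}
\end{equation}

Take an orbit with $R>0$, and let $q_\pm$ be the upper and lower limits of $q$. The first component of $\mathcal M$ increases with $R$ and does not increase with $q$. By comparison with constant $q$, all limit points of $R$ lie between $v_*-\alpha q_+$ and $\max(v_*-\alpha q_-,0)$. If $\alpha q_-\ge v_*$, then $R\to0$ and $q\to q_\infty$, a contradiction. So all limit points of $v$ lie within $d=\alpha(q_+-q_-)$ of $v_*$, and (\ref{lip}) gives $d\le\alpha d/\alpha_c$. Hence $d=0$, and the orbit converges to $(v_*-\alpha q_*,q_*)$.

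At this point $0\le\alpha Q'<1/2$ by (\ref{lip}), and $0<-2R_*\chi'\le1$ because $v\chi^2$ increases. Both eigenvalues of the Jacobian are thus inside the unit circle. \qed
\end{pf}

\section{Dynamics and basins of attraction}

Assume (H) and $a>1/3$, and define the positive constants
\begin{equation}
k=\Big(1-\frac1{3a}\Big)|\chi'(v_*)|R_*\,,\qquad
\Gamma=\frac{q_*}{8kR_*}\,,\qquad
S=\sum_{t\ge0}q^{(t)}\prod_{r<t}\chi(\alpha q^{(r)})^{-2}\,.
\end{equation}
The barrier that a pattern must cross in order to emerge will be $B=\Gamma p^2/N$. It competes with the entropy $\ln p$ of the patterns, and we suppose that
\[
B/\ln p\to\gamma\in[0,\infty]\,.
\]
For $\alpha>0$ this means $\gamma=\lim(K/K_c)^2$, with $K_c$ given by (\ref{Kc}).

For $\gamma<1$ let $s_\gamma$ be the infimum of the blow-up times of the solutions of
\begin{equation}
\dot x=x^3-2\gamma x+2\sqrt\gamma\,\dot f\,,\qquad x(0)^2+\int\dot f^2ds\le1\,.
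\label{ctrl}
\end{equation}
For $\gamma=0$ it is $1/2$. For $0<\gamma<1$ it is finite, since climbing from $0$ to $\sqrt{2\gamma}$ along the reversed free flow costs $\int\dot f^2=\gamma$. Let $x_\gamma>\sqrt{2\gamma}$ be the point from which the free flow blows up at the same time,
\[
\int_{x_\gamma}^\infty\frac{dx}{x^3-2\gamma x}=s_\gamma\,,
\]
so that $x_\gamma=1$ for $\gamma=0$. The critical cue is
\begin{equation}
m_c=x_\gamma\sqrt{\frac{2S\ln p}{aN}}\quad(\gamma<1)\,,\qquad
m_c=2\sqrt{\frac{\Gamma S}a}\;\frac pN\quad(\gamma>1)\,.
\label{mc}
\end{equation}

\begin{thm}
Assume $T>0$, $a>1/3$, (\ref{scale}), (H) and $\gamma\ne1$. Let $m_0=\rho m_c$, with $\rho\ge0$ fixed and $\rho\ne1$. For a sufficiently small fixed $\delta>0$, let $\tau$ be the first layer on which some pattern $\mu_*$ has $|m^{\mu_*,\tau}|\ge\delta$. Then the following hold w.h.p.
\begin{enumerate}
\item[(i)] $\tau$ is finite, and $\max_{\mu\ne\mu_*}|m^{\mu,\tau}|=o(1)$.
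\item[(ii)] If $\rho>1$, then $\mu_*=1$ and $\tau=O(\min(p/\ln p,N/p))$.
\item[(iii)] If $\rho<1$ and $\gamma<1$, then $\mu_*\ne1$ and $\tau=(s_\gamma+o(1))\,p/(2k\ln p)$.
\item[(iv)] If $\rho<1$ and $\gamma>1$, then $\ln\tau=(1+o(1))\,\Gamma p^2/N$. If also $\gamma<\infty$, then $\mu_*\ne1$.
\end{enumerate}
\end{thm}

\begin{pf}
In the proof, $\mathcal M$ and the constants are evaluated at $\alpha_N$ instead of $\alpha$. By linear stability this changes the constants by factors $1+o(1)$. Put
\[
\Lambda=\max(\ln p,B)\,,\qquad w_*=\sqrt{\Lambda/p}\to0\,,\qquad
\lambda=\frac{q_*p}{2R_*N}=\frac{4kB}p\,.
\]
The quantities $1/p$, $p/N$, $\sqrt{\Lambda/N}$ and $m_0$ are all $O(w_*^2)$. By (\ref{scale}), $\ln(1/w_*)$ is of the same order as $\ln(N/p)$. From (\ref{clt}), (\ref{dec}), (\ref{gain}) and (\ref{noise}), at any level $L=O(\Lambda)$,
\begin{equation}
(R_{t+1},q_{t+1})=\mathcal M(R_t,q_t)+O(\|u^t\|_\infty^2+w_*)\,.
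\label{pseudo}
\end{equation}
We shall follow the unit vector $w^t=u^t/|u^t|$.

{\it Step 1. Amplification of the input.} Take $t\le t_1=\lceil C_1\ln(N/p)\rceil$ and $L=\ln N$. Put
\[
\Pi_t=\prod_{r<t}\chi_r\,,\qquad S_t=\sum_{r\le t}\bar q_r\Pi_r^{-2}\,,\qquad H_t=\Pi_t\sqrt{S_t}\,,
\]
so that $H_t\ge1/C$ and $H_{t+1}\ge\chi_tH_t$. The solution of the linearized recursion is
\[
\hat u_\mu^t=\Pi_t\Big(\sqrt a\,m_0\mathbf 1_{\mu=1}+\sum_{r\le t}\sqrt{\bar q_r/N}\;\Pi_r^{-1}g_\mu^r\Big)\,.
\]
Let $\Lambda_1=\Lambda$, $\Lambda_\mu=\ln p$ for $\mu\ge2$, and $d_\mu=\sqrt{\Lambda_\mu/p}$. W.h.p.\ the vectors $g^0,\dots,g^{t_1}$ have entries $O(\sqrt{\ln p})$, and their Gram matrix is $p(\mathrm{Id}+O(p^{-1/3}))$. Whatever the coefficients are, this implies
\[
|\hat u_\mu^t|\le C\sqrt{t_1}\,H_t\sqrt{\Lambda_\mu/N}\,,\qquad
|\hat u^t|^2=\big(1+O(w_*^{1/2})\big)\,pH_t^2/N\,.
\]

We claim that
\begin{equation}
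|u_\mu^t-\hat u_\mu^t|\le d_\mu^{1/3}H_t\sqrt{\Lambda_\mu/N}\,.
\label{lin}
\end{equation}
Suppose this holds up to $t$. Then $R_t=(1+O(w_*^{1/4}))pH_t^2/N$. Since $R_t\le C$, we get $H_t^2\le CN/p$ and $|u_\mu^t|\le C\sqrt{t_1}\,d_\mu$. By (\ref{crude}), (\ref{noise}) and Bernstein's inequality, the error made in the next step is at most $Ct_1d_\mu^{1/2}H_{t+1}\sqrt{\Lambda_\mu/N}$. The error on layer $0$ obeys the same bound. Earlier errors are multiplied by $\chi_t\le H_{t+1}/H_t$. As $t_1\le C\ln(1/d_\mu)$, the sum of the errors satisfies (\ref{lin}) at $t+1$.

The error in (\ref{pseudo}) is thus $O(w_*)$. By (H), $(R_t,q_t)$ comes close to $(0,q_\infty)$ in a bounded number of steps, and remains there while $R_t$ is small. There $\chi_t$ exceeds a constant $\chi_->1$, so $R_t$ reaches a small fixed value after $O(\ln(N/p))$ steps. From then on it converges geometrically to within $O(w_*)$ of $(R_*,q_*)$. We choose $C_1$ so that this has happened by $t_1$. In particular $H_t\ge C^{-1}\min(\chi_-^t,\sqrt{N/p})$.

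For $r\le\epsilon\ln(1/w_*)$, with $\epsilon$ small, (\ref{pseudo}) shows that $\bar q_r$ and $\Pi_r$ agree with their values on the orbit of $(0,a)$ up to a relative error $O(w_*^{1/2})$. The later terms of $S_{t_1}$ sum to at most a positive power of $w_*$, because $S_{t+1}/S_t=1+O(H_t^{-2})$. The coefficients $\sqrt{\bar q_r}/\Pi_r$ are therefore deterministic up to a power of $w_*$. For some $\epsilon_1>0$ we conclude that
\begin{equation}
w_\mu^{t_1}=p^{-1/2}\big(\zeta_\mu+m_0\sqrt{aN/S}\;\mathbf 1_{\mu=1}\big)+O(w_*^{1+\epsilon_1})\,,
\label{init}
\end{equation}
where the $\zeta_\mu$ are independent standard Gaussians, independent of the $g^t$ with $t>t_1$.

{\it Step 2. The slow dynamics.} From now on $L=C\Lambda$, with $C$ so large that w.h.p.\ the estimates below hold for all patterns and all time intervals before $e^{3\Lambda}$. Let
\[
W=\max(\|w^t\|_\infty,w_*)\,,\qquad I_t=\sum_\mu(w_\mu^t)^4\le W^2\,.
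\]
By (\ref{pseudo}), $(R_t,q_t)$ stays within $O(\delta^2)$ of the fixed point until $\tau$, and within $O(w_*)$ as long as $W^2\le w_*$.

The error in (\ref{fine}) is $O(u_\mu^4+w_*^4)$ in each component and $O(W^3)$ in Euclidean norm. Together with (\ref{noise}) this gives
\[
R_{t+1}=\tilde\chi_t^2R_t\big(1+2k_tI_t+2\lambda_t+2\psi_{t+1}+O(W^3)\big)\,,
\]
where
\[
k_t=\frac{b_tR_t}{\tilde\chi_t}\,,\qquad
\lambda_t=\frac{\bar q_{t+1}\,p}{2N\tilde\chi_t^2R_t}\,,\qquad
\psi_{t+1}=\frac{\bar u^{t+1}\cdot n^{t+1}}{\tilde\chi_t^2R_t}\,.
\]
The last is a martingale difference of size $O(w_*^2)$. Dividing $u^{t+1}$ by its length, we find
\begin{equation}
w_\mu^{t+1}=w_\mu\big(1+k_t(w_\mu^2-I_t)-\lambda_t-\psi_{t+1}\big)
+\frac{n_\mu^{t+1}}{\tilde\chi_t\sqrt{R_t}}+O(|w_\mu|W^3+w_*^2W^2)\,.
\label{step}
\end{equation}

Suppose that $W\le w_*\ln^4(1/w_*)$ has held since $t_1$. Then $k_t/k$ and $\lambda_t/\lambda$ are $1+O(w_*)$, by (\ref{clt}) and the identity $\int Dz\,F'''(z\sqrt v)=2\chi'(v)$. Summing (\ref{step}) over $l=O(w_*^{-2})$ steps gives
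\begin{equation}
w_\mu^{t+l}-w_\mu^t=\sum_{r=t}^{t+l-1}\Big\{k(w_\mu^r)^3-(\lambda+kI_r)w_\mu^r+\sqrt{2\lambda/p}\;g_\mu^{r+1}\Big\}+O(w_*^{4/3})\,.
\label{slow}
\end{equation}
To check the error, omit powers of $\ln(1/w_*)$. The drift errors and the remainder in (\ref{noise}) are $O(w_*^4)$ per step. The terms $w_\mu\psi$ and the error in the coefficient of $g_\mu$ form martingales of size $w_*\sqrt{lL/N}=O(w_*^2)$. The terms $\varepsilon_\mu$ form a martingale of size $\sqrt{lw_*L/N}+L/N=O(w_*^{3/2})$, by Freedman's inequality. Each martingale is stopped when the bounds on $W$ or on $(R_t,q_t)$ first fail.

{\it Step 3. A clear leader emerges alone.} Let $M_0>\rho$ be a large constant. Suppose that at a stopping time $t_0\in[t_1,\tau)$ one has
\begin{equation}
w_0=|w_\mu^{t_0}|\ge M_0\bar w\,,\qquad \bar w=\max\big(w_*,\max_{\nu\ne\mu}|w_\nu^{t_0}|\big)\,.
\label{lead}
\end{equation}
We claim that w.h.p.\ $\tau\le t_0+C/w_0^2$, and $|w_\nu^t|\le2\bar w$ for all $\nu\ne\mu$ up to $\tau$.

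During $l=C/w_0^2$ steps, the partial sums of the terms in $n_\nu$ in (\ref{step}) are $O(\sqrt{lL/N})=O(\bar w/M_0)$ for every $\nu$. Take $w_\mu>0$, and let $y$ be $w_\mu$ minus its partial sum. While the other components are below $2\bar w$ we have $I_t\le4\bar w^2+w_\mu^4$. For large $M_0$ and small $\delta$, $y$ therefore increases by at least $ky^3/2$ per step. This gives the bound on $\tau$, and also $\sum_tW^3\le C\delta$.

By (\ref{step}), any other component moves in all by at most $C(l\bar w^3+\bar w\delta+\bar w/M_0)<\bar w$. This proves the claim. It remains to find when, and for which pattern, (\ref{lead}) occurs with $\bar w=o(1)$.

{\it Step 4. The case $\gamma<1$.} Put $\ell=\sqrt{2\ln p}$, $x=w\sqrt p/\ell$, $s=k\ell^2(t-t_1)/p$ and $\gamma_N=B/\ln p$. On bounded intervals of $s$, (\ref{slow}) becomes
\begin{equation}
x_\mu(s)=x_\mu(0)+\int_0^s\{x_\mu^3-(2\gamma_N+\iota)x_\mu\}\,ds'
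+\frac{2\sqrt{\gamma_N}}\ell\,\mathcal B_\mu(s)+O(p^{-\epsilon_2})\,,
\label{sub}
\end{equation}
for some $\epsilon_2>0$. Here $\iota=(\ell^2/p)\sum_\mu x_\mu^4$, the $\mathcal B_\mu$ are independent Brownian motions, and the integral is a Riemann sum over layers. By (\ref{init}), $x_\mu(0)$ equals $\zeta_\mu/\ell$ up to $O(p^{-\epsilon_2})$, with an additional deterministic term $\rho x_\gamma+o(1)$ for $\mu=1$.

Let $M=(\ln p)^3$. Define $\tilde x_\mu$ by the same equation and initial values, without error terms and with $\iota$ replaced by
\[
\tilde\iota(s)=\ell^2E\min(|\tilde x_2(s)|,M)^4\,.
\]
Each $\tilde x_\mu$ is frozen when its modulus reaches $M$. These processes are independent.

The linear term is contracting, so $|\tilde x_2(s)|\le Z+\int_0^s|\tilde x_2|^3$, where $Z=(|\zeta_2|+C\sup|\mathcal B_2|)/\ell$. Hence $|\tilde x_2|\le2Z$ unless $Z$ exceeds a positive constant, an event whose probability is at most a negative power of $p$. It follows that $\tilde\iota=O(\ell^{-2})$.

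By Schilder's theorem \cite{FW98}, the data $(\zeta_\mu,\mathcal B_\mu)/\ell$ obey a large deviation principle with speed $\ln p$ and rate $x(0)^2+\int\dot f^2$. So w.h.p.\ the data of all $\mu\ge2$ are uniformly within $o(1)$ of the compact set allowed in (\ref{ctrl}), and every point of that set is within $o(1)$ of one of them. In particular all noise terms are bounded.

Let $y$ denote $\tilde x_\mu$ minus its noise term. Above a large constant $M_1$, $|y|$ grows at a rate between $0.9|y|^3$ and $1.1|y|^3$. A process at a large height $r$ therefore reaches $M$ within time $r^{-2}$. By continuous dependence on the data, the first of the processes $\mu\ge2$ reaches $M$ at time $s_\gamma+o(1)$. The process $\tilde x_1$ follows the free flow from $\rho x_\gamma$. If $\rho>1$, it reaches $M$ while all the others are still bounded. If $\rho<1$, it is still bounded at time $s_\gamma+o(1)$.

Let $\tilde s$ be the first time at which any process reaches $M$. The growth bound gives $\max_\mu\tilde x_\mu^2\le\min(M^2,C+C/(\tilde s-s))$ for $s<\tilde s$, so that
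\[
\int_0^{\tilde s}\max_\mu\tilde x_\mu^2\,ds\le C\ln M\,.
\]
By Hoeffding's inequality, $(\ell^2/p)\sum_\mu\tilde x_\mu^4=\tilde\iota+O(p^{-1/3})$ before $\tilde s$. We also have $(\ell^2/p)\sum_\mu x_\mu^2=1$. As long as $d=\|x-\tilde x\|_\infty\le1/\ell$, the drifts of $x_\mu$ and $\tilde x_\mu$ thus differ by at most $C(1+\max\tilde x_\nu^2)d+CMp^{-1/3}$. Gronwall's inequality yields $d\le M^C(p^{-\epsilon_2}+p^{-1/3})$ up to $\tilde s$. For $\rho>1$, Step 3 now proves (i) and (ii).

For $\rho<1$ we must exclude a near tie. Let $\vartheta_r$ be the first time that $|\tilde x_2|\ge r$, and take $r=M/(2M_0)$. We claim that, uniformly for $s\le s_\gamma+1$,
\begin{equation}
\mbox{Prob}(\vartheta_r\le s)\le(1+o(1))\,\mbox{Prob}(\vartheta_M<s)+o(1/p)\,.
\label{gap}
\end{equation}
Outside an event of probability $o(1/p)$, the data are bounded by a constant. Suppose the process exits at $+r$, the other case being symmetric, and raise its initial value by $d_0=(\ln p)^{-2}$. The difference $d$ of the two solutions stays positive. Its relative growth rate is at least $-C$ always, and at least $2.5y^2$ once $y\ge M_1$. In the latter region $d/y^2$ does not decrease.

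If the raised solution had not reached $M$ before $\vartheta_r$, then one step before $\vartheta_r$ we would have $d\ge d_0r^2/C\gg M$, a contradiction. The shift changes the Gaussian density of the initial value by a factor $\exp O(d_0\ell^2)=1+o(1)$. This proves (\ref{gap}).

Fix a large constant $A$, and let $s_A\le s_\gamma+1$ be the last layer time with $p\,\mbox{Prob}(\vartheta_M<s_A)\le A$. Then $\mbox{Prob}(\tilde s>s_A)\le e^{-A/2}+o(1)$. By (\ref{gap}), the mean number of processes $\mu\ge2$ that reach $M$ by time $s_A$ is bounded. Also by (\ref{gap}), $\mbox{Prob}(\vartheta_r\le s\le\vartheta_M)=o(1/p)$ for every $s\le s_A$.

By independence and a union bound over pairs, followed by $A\to\infty$, w.h.p.\ all processes but one are below $r$ at time $\tilde s$. So (\ref{lead}) holds for some $\mu\ne1$, and Step 3 adds only $o(p/\ln p)$ layers. This proves (i) and (iii).

{\it Step 5. The case $\gamma>1$.} Now put $x=w\sqrt{p/(4B)}$ and $s=\lambda(t-t_1)$. On every interval of bounded length, (\ref{slow}) is the integrated form, with error $o(1)$, of
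\begin{equation}
\dot x_\mu=x_\mu^3-(1+\iota)x_\mu+\dot f_\mu\,,\qquad
f_\mu=\frac{\mathcal B_\mu}{\sqrt{2B}}\,,\qquad\iota=\frac{4B}p\sum_\mu x_\mu^4\,.
\label{sup}
\end{equation}
Here $(4B/p)\sum x_\mu^2=1$ and $x_\mu(0)=\zeta_\mu/\sqrt{4B}+\rho\mathbf 1_{\mu=1}+o(1)$. For $\mu\ge2$ the data have speed $B$ and rate $2x(0)^2+\int\dot f^2$, which we call the cost. We use the exit argument of Freidlin and Wentzell \cite{FW98}, with additional control of the interaction $\iota$.

Fix a small $\epsilon>0$. Let $\hat s$ be the first time at which $\|x\|_\infty\ge M_0$ or $\iota\ge2\epsilon^2$. Suppose first that $\rho<1$. Then w.h.p.\ $x_1$ falls to $\epsilon/2$ in bounded time, without reaching $1-\epsilon$, unless $\hat s$ occurs first. Afterwards it is treated like the other components.

(a) {\it Upper bound.} For constant $\iota=2\epsilon^2$, climbing from $0$ to the unstable point along the reversed flow costs $(1+2\epsilon^2)^2$. By comparison, a forcing of cost at most $1+\epsilon$ and bounded duration carries any $x_\mu\ge0$ to $M_0$ whenever $\iota\le2\epsilon^2$. So does every forcing uniformly close to it. The case $x_\mu<0$ is symmetric. The $p$ components have independent chances in each block of time, so w.h.p.
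\[
\hat s\le\bar s=e^{(1+2\epsilon)B}/p\,.
\]

(b) {\it No component lingers.} Consider the constant force $|\dot f|=3\epsilon^2$, directed inwards if $|x_\mu|\le1$ at the start and outwards otherwise. Within time $C\ln(1/\epsilon)$ it brings $|x_\mu|$ below $\epsilon/2$, or else $\hat s$ occurs. Its cost is $O(\epsilon^4\ln(1/\epsilon))$. Given the past, one of these two outcomes thus has probability at least $e^{-\epsilon^3B/2}$.

Repeated trials and a union bound show the following w.h.p. Every component visits $[-\epsilon/2,\epsilon/2]$ in every interval of length $s_\epsilon=e^{\epsilon^3B}$ before $\min(\hat s,\bar s)$.

(c) {\it Ascents are rare.} Let $\Phi(x)=2x^2-x^4$, and let $r$ be $\epsilon$ or $1-\epsilon$. For $|x|\le1$ and any function $0\le\iota\le1$, (\ref{sup}) implies $\dot f^2\ge d\Phi(x)/ds$. An ascent of $|x|$ from $\epsilon/2$ to $r$ thus costs at least $\Phi(r)-\Phi(\epsilon/2)$. Holding $|x|$ in $[\epsilon/2,r]$ for a sufficiently long fixed time costs more than $1$.

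Consider the forcings that, for some $\iota$ and some start in $[j,j+1]$, produce either this holding or an ascent of no longer duration. They form a closed set, by weak compactness of the functions $\iota$. Call $\mu$ {\it $r$-marked at $j$} if $f_\mu$ lies in a small uniform neighborhood of this set. For $j=0$ and $\mu\ge2$ include also the data that give an ascent from $x_\mu(0)$, or $|x_\mu(0)|\ge r$. They cost no less, since $2x^2\ge\Phi(x)$.

Marks depend only on $(\zeta_\mu,\mathcal B_\mu)$, and so are independent for different $\mu$. By Schilder's theorem each has probability at most
\begin{equation}
\exp\{-(\Phi(r)-\Phi(\epsilon/2)-\epsilon^3)B\}\,.
\label{mark}
\end{equation}
By (b), a component with $|x_\mu(s)|\ge r$ at a time $s\le\hat s$ has an $r$-mark in $[s-s_\epsilon-1,s]$. The only exception is $x_1$ during its initial descent.

(d) {\it The interaction stays small.} By (\ref{mark}), the probability of an $\epsilon$-mark in a given interval of length $s_\epsilon+2$ is at most $e^{-\epsilon^2B}$. For fixed $\epsilon'>0$, the number $l=\lceil\epsilon'p/B\rceil$ tends to infinity. The probability that $l$ components have such a mark is at most
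\[
\big(e\,p\,e^{-\epsilon^2B}/l\big)^l\le e^{-3B}\,.
\]
So w.h.p.\ at most $l$ components exceed $\epsilon$ at any time up to $\hat s$. For small $\epsilon'$ this gives
\[
\iota\le\epsilon^2+(4B/p)(M_0+1)^4\,l<2\epsilon^2\,.
\]
At time $\hat s$, therefore, some component has reached $M_0$.

(e) {\it Conclusion.} A $(1-\epsilon)$-mark has probability at most $e^{-(1-\epsilon)B}$. By a union bound, w.h.p.\ there is none before time $e^{(1-2\epsilon)B}/p$, which is thus a lower bound on $\hat s$. The probability that two components have such marks within time $s_\epsilon+1$ of each other before $\bar s$ is at most
\[
C\bar s\,s_\epsilon\,p^2e^{-2(1-\epsilon)B}\le p\,e^{-(1-5\epsilon)B}\,.
\]
This tends to zero for small $\epsilon$, because $\gamma>1$. Hence all components but one are below $1$ at $\hat s$, and Step 3 applies.

Since $1/\lambda=p/(4kB)$ and $\epsilon$ is arbitrary, $\ln\tau=(1+o(1))B$. The probability that pattern $1$ has a $(1-\epsilon)$-mark before $\bar s$ is at most $Ce^{3\epsilon B}/p$, which tends to zero if $\gamma<\infty$ and $\epsilon$ is small. This proves (i) and (iv).

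If $\rho>1$, take $2\epsilon^2<\rho^2-1$. Then (b)--(d) still hold, with $x_1$ counted as one exceptional component, and $x_1$ reaches $M_0$ in bounded time. By then no other component has a $(1-\epsilon)$-mark, w.h.p. Step 3 gives (i) and (ii). \qed
\end{pf}

For the binary network we can follow the emerging pattern to the stationary state. Put $F_v(m)=\int Dz\tanh\beta(m+z\sqrt v)$. For $\alpha<\alpha_c$ let $m_*$ be the positive root of $m=F_\alpha(m)$.

\begin{cor}
In Theorem 4 let $a=1$, $\theta=-\infty$, $0<T<1$ and $\alpha<\alpha_c$, so that (H) holds. For every $\epsilon>0$ there are constants $l$ and $\epsilon'>0$ such that w.h.p.\ $\big||m^{\mu_*,t}|-m_*\big|\le\epsilon$ for all $\tau+l\le t\le e^{\epsilon'N}$.
\end{cor}

\begin{pf}
Let $m=|m^{\mu_*,t}|$ and $\hat R=R_t-m^2$. By (\ref{dec}), the other overlaps remain $o(1)$ for any fixed number of layers after $\tau$. Repeating the derivation of (\ref{clt}) without replacing $\eta_{\mu_*}$, we find that $(m,\hat R)$ follows, up to $o(1)$, the map
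\[
(m,\hat R)\mapsto\big(F_v(m),\,F_v'(m)^2\hat R\big)\,,\qquad v=\hat R+\alpha\,.
\]
By the proof of Lemma 3, $F_v'$ is a mixture of centered Gaussians, so $F_v$ is strictly concave for $m>0$. Thus $\hat R/m^2$ decreases along an orbit, and $\hat R$ is small whenever $m$ is. Since $F_\alpha'(0)>1$, $m$ stays away from zero. The ratio then decreases geometrically, and the orbit converges to $(m_*,0)$, uniformly over starting points with $m\ge\delta$.

Near this point no assumption on the individual overlaps is needed, since their squares are at most $\hat R$. The same calculation shows that the next values $m'$, $\hat R'$ satisfy
\begin{align*}
|m'-F_\alpha(m)|&\le C\hat R+|n^{t+1}|+o(1)\,,\\
\sqrt{\hat R'}&\le(F_\alpha'(m)+C\hat R)\sqrt{\hat R}+|n^{t+1}|+o(1)\,.
\end{align*}
The vector $n^{t+1}$ is sub-Gaussian in dimension $o(N)$. Its length therefore exceeds a given positive constant with probability exponentially small in $N$. Since $F_\alpha'(m_*)<1$, a small neighborhood of $(m_*,0)$ is preserved for $e^{\epsilon'N}$ layers. \qed
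\end{pf}

\section{Summary and conclusions}

We have located the boundary between the two behaviors associated with extreme and finite dilution in a layered network. It lies at connectivity of order $\sqrt{N\ln N}$, inside the range where the usual recursion relations do not depend on $K$ at all. Each overlap is damped at a rate proportional to $p/N$ by the fresh noise of every layer, and is amplified by a cubic term proportional to $3-1/a$. The resulting barrier $\Gamma p^2/N$ protects the spin-glass state only when it exceeds $\ln p$.

For the binary network the constants have simple limits as $T\to0$. One finds $\alpha_c=2/\pi$ and
\[
K_c=\Big(\frac{\alpha_c}\alpha-1\Big)\sqrt{\frac{2\pi}3N\ln N}\,,\qquad
\Gamma=\frac3{4\pi(\alpha_c-\alpha)^2}\,,\qquad S=\frac1{1-\alpha/\alpha_c}\,.
\]
For binary patterns, an exhaustive search for the nearest pattern needs a cue of size $\sqrt{2\ln p/N}$, the largest chance overlap. By (\ref{mc}), a network with $K\ll K_c$ comes within the factor $\sqrt S$ of this limit while storing a number of patterns proportional to $K$. For $K\gg K_c$ it misses the limit by a diverging factor.

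Several cases are not covered. We have not treated $\gamma=1$ or $T=0$. For $a\le1/3$ the cubic term vanishes or changes sign, and the mechanism is absent. The activities $1/2$ and $2/3$ studied in \cite{TE04} are in our range, but for $\theta>T\ln2$ condition (H) must be checked on the map (\ref{map}). Convergence to the retrieval state after layer $\tau$ has been proved only for the binary network. Finally, the proofs use the independence of successive layers. Whether a diluted recurrent network has a transition at the same scale is open.

\end{document}
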